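\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A Bit of Help at High Moments:\\ A Phase Transition at Erasure Probability One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At what rate does the guessing efficiency vanish? This quantity, $\gamma_s$, was defined by Weinberger and Shayevitz as the smallest fraction of the $s$th guessing-moment of a long uniform binary vector that remains after a helper sends one bit about a noisy copy. The known lower bounds are exponentially small in $s$. We determine $\gamma_s$ for $s\ge2$, up to factors depending only on the channel, for the binary erasure and symmetric channels. The erasure channel has a phase transition at erasure probability $\epsilon=1/2$. Below it, $\gamma_s$ has order $s^{-b}(\ln s)^{(b-1)/2}$ with $b=1/\epsilon-1$, attained by Majority. Above it, the order is $s^{-\log_2(1/\epsilon)}$, attained by Greedy Dictator. At $\epsilon=1/2$ we solve the problem at every blocklength, and $\gamma_s=2/(s+2)$ for all $s>0$. For $0<\epsilon<1$, the conjecture that Greedy Dictator is optimal at all moments holds if and only if $\epsilon=1/2$. Finally, for fixed $s$ and any finite channel with uniform binary input, we find the exact exponential rate at which the efficiency decays with the number of helper bits.
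\end{abstract}

\section{Introduction}

A guesser who must identify a random vector $X^n$ tries candidates one at a time. Following Massey \cite{massey} and Arikan \cite{arikan}, her effort is measured by $G_s(X^n)$, the least possible $s$th moment of the number of attempts. Weinberger and Shayevitz \cite{WS} gave the guesser, Alice, a helper, Bob, who sees a noisy copy $Y^n$ and sends her one bit $f(Y^n)$. The best ratio $G_s(X^n\mid f(Y^n))/G_s(X^n)$, as $n\to\infty$, is their \emph{guessing efficiency} $\gamma_s$. They bounded it for a uniform binary source observed through a binary symmetric channel (BSC) or a binary erasure channel (BEC). For the BEC they conjectured that \emph{Greedy Dictator}, which sends the first unerased symbol, is optimal for every $s$ and every erasure probability $\epsilon$.

One can drive the efficiency to zero by raising the moment order $s$, or by letting Bob send a growing number $k$ of bits. We ask how fast it vanishes. The general lower bound of \cite{WS} has order $2^{-sk\eta}$, where $\eta$ is a strong data-processing constant, so it treats $s$ and $k$ alike. In fact the decay is exponential in $k$ and only polynomial in $s$.

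Our main subject is the dependence on $s$. High moments are governed by the ends of Alice's two lists, so the question is how well the channel output can separate two small subsets of the cube. There are two natural candidates: opposite Hamming balls, used by Majority, and opposite subcubes, used by Greedy Dictator. On the BEC each has its own regime, and we prove that for $0<\epsilon<1$,
\[
\lim_{s\to\infty}\frac{\ln(1/\gamma_s)}{\ln s}=\max\left\{\frac1\epsilon-1,\ \log_2\frac1\epsilon\right\}.
\]
The two terms cross at $\epsilon=1/2$, where we obtain the exact value $\gamma_s=2/(s+2)$. We know of no earlier exact evaluation of $\gamma_s$ for a uniform source and a channel that is neither perfect nor useless.

Section \ref{sec:problem} states the result with its logarithmic factors, together with its BSC counterpart. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. The principal step is Theorem \ref{thm:subcube}: for $\epsilon>1/2$, opposite subcubes are the easiest sets of their size to separate, up to a factor depending only on $\epsilon$. Section \ref{sec:conj} treats the Greedy Dictator conjecture. Section \ref{sec:general} considers general binary-input channels and finds the exponent in $k$.

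\textit{Related Work.} The journal version of \cite{WS} gives non-matching bounds for $k$ bits. Help at a positive rate was characterized by Graczyk, Lapidoth, Merhav and Pfister \cite{GLMP}, to first order in the exponent in $n$; a fixed number of bits is invisible at that scale. The Courtade--Kumar conjecture \cite{CK} was recently proved \cite{Chen,KT,MB}. By \cite[Remark 7]{WS} this improves the lower bound on $\gamma_s$ for the BSC, but the bound stays exponentially small.

The closest work in spirit is that of Mossel, O'Donnell, Regev, Steif and Sudakov \cite{MORSS}. They used Borell's reverse hypercontractivity \cite{Borell82} to show that Majority has the best polynomial exponent for agreement among many players. Inserted into our reduction, their Theorem 3.4 gives the exponent of $\gamma_s$ for the BSC and for the BEC with $\epsilon\le1/2$. It gives neither the logarithmic factors nor the regime $\epsilon>1/2$. Predicting a balanced function of $X^n$ after erasures is the case of our separation problem in which the sets are complementary halves. Dictators are optimal there for $\epsilon\le1/2$ \cite{OW}; see \cite{IX,KKM} for recent work on $\epsilon>1/2$. For small sets we find that the dictator-like structure wins on the other side of $1/2$.

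\section{Problem Statement}\label{sec:problem}

Let $X^n$ be uniform on $\{-1,1\}^n$, let $N:=2^n$, and write $\mu(A):=|A|/N$. Bob observes the output $Y^n$ of a memoryless channel $P_{Y|X}$. An erasure is written as $0$. A \emph{scheme} consists of a message $f(Y^n)\in\{-1,1\}$ and, for each message, a list of all $N$ strings. Let $T$ be the position of $X^n$ in the list that Alice uses, and let $R:=T/N$. Since $G_s(X^n)/N^s\to1/(s+1)$, the guessing efficiency is
\begin{equation}
\gamma_s=(s+1)\limsup_{n\to\infty}\ \min_{\text{schemes}}\E R^s .
\end{equation}
Randomization does not help Bob, since he can fix his best seed. The efficiency of a given sequence of functions is defined in the same way, minimizing over the lists only.

The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the channel. For the BSC with crossover probability $\delta$ and for the BEC, let $\rho$ be the correlation coefficient of $X_1$ and $Y_1$. It equals $1-2\delta$ and $\sqrt{1-\epsilon}$, respectively. Put
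\[
b:=\frac{\rho^2}{1-\rho^2},\qquad \kappa:=\log_2\frac1\epsilon,\qquad \psi(u):=u^b\left(\ln\frac eu\right)^{(b-1)/2}.
\]
For the BEC, $b=1/\epsilon-1$. By strict concavity of the logarithm, $b>\kappa$ for $0<\epsilon<1/2$ and $b<\kappa$ for $1/2<\epsilon<1$.

\begin{thm}\label{thm:main}
The following hold, with $s\ge2$ in claims 1 and 3.
\begin{enumerate}
\item For the BEC with $0<\epsilon<1/2$, and for the BSC with $0<\delta<1/2$, we have $\gamma_s\asymp s^{-b}(\ln s)^{(b-1)/2}$. Majority attains this order.
\item For the BEC with $\epsilon=1/2$, we have $\gamma_s=2/(s+2)$ for every $s>0$. Both Majority and Greedy Dictator attain this value.
\item For the BEC with $1/2<\epsilon<1$, we have $\gamma_s\asymp s^{-\kappa}$. Greedy Dictator attains this order.
\end{enumerate}
\end{thm}

We work with the tail of $R$, through the identity
\begin{equation}\label{eq:tail}
\E R^s=\int_0^1s(1-u)^{s-1}\Pr(R>1-u)\,du .
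\end{equation}
Define the \emph{overlap} of $A,B\subseteq\{-1,1\}^n$ by
\[
\ov(A,B):=\sum_{y}\min\bigl\{\Pr(X^n\in A,\,Y^n=y),\ \Pr(X^n\in B,\,Y^n=y)\bigr\}.
\]

\begin{prop}\label{prop:red}
For every scheme and every $u\in(0,1]$ there are sets $A,B$ of size $\lceil uN\rceil$ such that $\Pr(R>1-u)\ge\ov(A,B)$. In particular, let $s\ge2$, and suppose that $\ov(A,B)\ge a$ for all $n$ whenever $\mu(A),\mu(B)\ge1/s$. Then $\gamma_s\ge sa/4$.
\end{prop}
\begin{IEEEproof}
Let $A$ and $B$ consist of the last $\lceil uN\rceil$ entries of the two lists. For each $y$, the probability $\Pr(R>1-u,\,Y^n=y)$ is one of the two terms in the minimum. For the second claim, use
\begin{equation}\label{eq:markov}
\E R^s\ge(1-1/s)^s\Pr(R>1-1/s)\ge\tfrac14\Pr(R>1-1/s).
\end{equation}
\end{IEEEproof}

We denote the standard normal distribution function and density by $\Phi$ and $\varphi$. The usual tail estimates give, for $t\ge0$ and $u=\Phi(-t)$,
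\begin{equation}\label{eq:mills}
e^{-t^2/2}\asymp(1+t)\,u,\qquad(1+t)^2\asymp\ln(e/u).
\end{equation}

\section{Upper Bounds on $\gamma_s$}\label{sec:upper}

Both functions analyzed here come from \cite{WS}. For the BSC, the integral in the next theorem is that of \cite[Theorem 4]{WS}.

\begin{thm}\label{thm:maj}
For the BSC and the BEC with $0<\rho<1$, the efficiency of Majority is at most
\begin{equation}\label{eq:maj}
2(s+1)\int_0^1\Phi\bigl(\sqrt b\,\Phi^{-1}(u)\bigr)(1-u)^s\,du .
\end{equation}
This is $\lesssim\psi(1/s)$ for $s\ge2$, and it equals $2/(s+2)$ when $b=1$.
\end{thm}
\begin{IEEEproof}
Bob sends $m=\sgn\sum_iY_i$, and Alice guesses in decreasing order of $m\sum_ix_i$, with ties broken arbitrarily. The normalized sums of $X^n$ and $Y^n$ converge in law to standard normals $Z,Z'$ with correlation $\rho$. Hence $R$ converges in law to $\Phi(-Z\sgn Z')$. We have $\Pr(Z'>0\mid Z)=\Phi(\sqrt bZ)$, so symmetry and the substitution $u=\Phi(Z)$ give (\ref{eq:maj}). For $b=1$ the integrand is $u(1-u)^s$.

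By (\ref{eq:mills}), $\Phi(\sqrt b\,\Phi^{-1}(u))\lesssim\psi(u)$ for $u\le1/2$, and this is trivial for $u>1/2$. Since $x/y\le1+|x-y|$ for $x,y\ge1$, we have
\[
\psi(r/s)\le\psi(1/s)\,r^b\,(1+|\ln r|)^{|b-1|/2},\qquad0<r\le s .
\]
Substituting $u=r/s$ in (\ref{eq:maj}) and using $(1-u)^s\le e^{-r}$ completes the proof.
\end{IEEEproof}

As in \cite{WS}, Greedy Dictator sends a fair coin when every symbol is erased.

\begin{thm}\label{thm:gd}
For the BEC with $0<\epsilon<1$ and $s\ge2$, the efficiency of Greedy Dictator is $\lesssim s^{-\kappa}$. If $\epsilon\le1/2$, it is $\asymp s^{-\kappa}$.
\end{thm}
\begin{IEEEproof}
On message $m$, let Alice use the lexicographic order in which the symbol $m$ precedes $-m$. For $0\le j\le n$, the event $R>1-2^{-j}$ says that $X_1=\dots=X_j=-m$. It requires the first $j$ symbols to be erased, and in that case they are independent of $m$. Thus
\begin{equation}\label{eq:gdtail}
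\Pr(R>1-2^{-j})=(\epsilon/2)^j=2^{-j(1+\kappa)} .
\end{equation}
It follows that $\Pr(R>1-u)\le(2u)^{1+\kappa}+2^{-n}$, and (\ref{eq:tail}) gives the upper bound.

The probability of message $m$ given $X^n=x$ is
\begin{equation}\label{eq:post}
\frac12+\frac{m(1-\epsilon)}2\sum_{i=1}^n\epsilon^{i-1}x_i .
\end{equation}
For $\epsilon\le1/2$ the lexicographic lists are therefore optimal \cite[Proposition 14]{WS}. By (\ref{eq:gdtail}), $\Pr(R>1-1/s)\ge(2s)^{-1-\kappa}$ for large $n$, and (\ref{eq:markov}) gives the lower bound.
\end{IEEEproof}

\section{Lower Bounds on $\gamma_s$}\label{sec:lower}

\subsection{A Reflection Bound, and the Case $\epsilon=1/2$}

For the BEC, let $\bar X^n$ be obtained from $X^n$ by changing the sign of every erased coordinate. Then $Y^n=(X^n+\bar X^n)/2$, and $\bar X^n$ is the output of a BSC with input $X^n$ and crossover probability $\epsilon$. The pairs $(X^n,Y^n)$ and $(\bar X^n,Y^n)$ have the same law. So $\Pr(X^n\in A,\,\bar X^n\in B,\,Y^n=y)$ is at most each of the two terms in the definition of the overlap, and
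\begin{equation}\label{eq:reflect}
\ov(A,B)\ge\Pr(X^n\in A,\ \bar X^n\in B).
\end{equation}

\begin{thm}\label{thm:half}
For the BEC with $\epsilon=1/2$, every scheme at every blocklength satisfies
\begin{equation}\label{eq:half}
\Pr(T>N-j)\ge(j/N)^2,\qquad j=1,\dots,N .
\end{equation}
If $\ell(x)=\sum_iw_ix_i$ is one-to-one on $\{-1,1\}^n$, then $f=\sgn\ell$, with suitable lists, gives equality for all $j$ simultaneously. Consequently $\gamma_s=2/(s+2)$ for all $s>0$.
\end{thm}
\begin{IEEEproof}
Here $X^n$ and $\bar X^n$ are independent, so (\ref{eq:half}) follows from Proposition \ref{prop:red} and (\ref{eq:reflect}).

On message $m$, let Alice guess in decreasing order of $m\ell(x)$. Let $I$ and $I'$ be the ranks of $X^n$ and $-\bar X^n$ in decreasing order of $\ell$. They are independent and uniform, and $2\ell(Y^n)=\ell(X^n)-\ell(-\bar X^n)$. If $I<I'$, the message is $1$ and $T=I$. If $I>I'$, it is $-1$ and $T=N+1-I$. If $I=I'$, everything is erased and $T$ is uniform whatever Bob sends. Hence $\Pr(T=i)=(2(N-i)+1)/N^2$, which gives equality in (\ref{eq:half}). Finally, by (\ref{eq:tail}),
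\[
\gamma_s=(s+1)\int_0^1s(1-u)^{s-1}u^2\,du=\frac2{s+2}.
\]
\end{IEEEproof}

Greedy Dictator is the case $w_i=2^{-i}$. The optimal $T$ has the law of the smaller of two independent uniform ranks, so Bob's bit is worth exactly as much as a second guesser working independently. The bound (\ref{eq:half}) is reminiscent of Landau's condition on tournament scores \cite{Landau}.

\subsection{A Subcube Bound for $\epsilon>1/2$}

Two opposite subcubes of measure $u=2^{-j}$ have overlap $u\epsilon^j=u^{1+\kappa}$. For $\epsilon>1/2$ no pair of sets does much better.

\begin{thm}\label{thm:subcube}
For the BEC with $1/2<\epsilon<1$, all $n$, and all sets with $\mu(A),\mu(B)\ge u>0$, we have $\ov(A,B)\gtrsim u^{1+\kappa}$.
\end{thm}

We construct one output that is plausible under both sets, by drawing a point from each and revealing some of the coordinates on which they agree. Two log-likelihood ratios must then be bounded at the same time. Their ordinary increments are controlled by a supermartingale. Their large increments, caused by unlikely agreements, are controlled by positive correlation.

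\begin{IEEEproof}
By shrinking the sets and then increasing $u$, we may assume that $\mu(A)=\mu(B)=u$. Let $p:=1-\epsilon<1/2$. We shall use
\begin{equation}\label{eq:kappa}
p/\epsilon<\kappa<2p<1 .
\end{equation}
The first inequality is $b<\kappa$. The second holds because $-\log_2(1-p)$ is strictly convex and equals $2p$ at $p=0$ and $p=1/2$.

Let $U$ be uniform on $A$, let $V$ be uniform on $B$, and let $\xi_1,\dots,\xi_n$ be Bernoulli$(2p)$, all independent. Set $\tilde Y_i:=U_i$ if $U_i=V_i$ and $\xi_i=1$, and $\tilde Y_i:=0$ otherwise. Define $r_i:=\Pr(V_i=U_i\mid U,V^{i-1})$, where $V^{i-1}=(V_1,\dots,V_{i-1})$, and
\[
\lambda_i:=\begin{cases}2r_i,&\tilde Y_i\ne0,\\(1-2pr_i)/\epsilon,&\tilde Y_i=0,\end{cases}
\qquad
\nu_i:=\begin{cases}2r_i,&V_i=U_i,\\2(1-r_i),&V_i\ne U_i.\end{cases}
\]
Given $(U,V^{i-1},\xi^{i-1})$, the symbol $\tilde Y_i$ is unerased with probability $2pr_i$. So $\lambda_i$ is its likelihood ratio with respect to the BEC with input $U_i$. The chain rule gives $\prod_i\nu_i=N/|B|=1/u$. Put
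\[
\Delta_i:=\ln\lambda_i-\kappa\ln\nu_i,\qquad S:=\sum_{i=1}^n\Delta_i,\qquad\text{so that}\quad\prod_i\lambda_i=e^Su^{-\kappa}.
\]
In the rest of this proof, primed random variables are defined by exchanging $U$ and $V$. The exchange leaves $\tilde Y$ unchanged.

\emph{Step 1: Change of measure.} For every triple $(x,v,y)$ of positive probability, reveal $\tilde Y_i$ before $V_i$ at each step. This gives
\begin{multline*}
\Pr(V=v,\tilde Y=y\mid U=x)\\
=\Pr(Y^n=y\mid X^n=x)\,e^Su^{-\kappa}\prod_i\Pr(V_i=v_i\mid U=x,\,V^{i-1}=v^{i-1},\,\tilde Y^i=y^i),
\end{multline*}
where $S$ is determined by $(x,v,y)$. For fixed $x$ and $y$, the last product sums to at most one over $v$. Averaging over $x\in A$, we get for every $K$
\[
\Pr(\tilde Y=y,\ S\le K)\le e^Ku^{-1-\kappa}\Pr(X^n\in A,\,Y^n=y).
\]
The same holds for $S'$ and $B$. Therefore
\begin{equation}\label{eq:com}
\ov(A,B)\ge e^{-K}u^{1+\kappa}\Pr(S\le K,\ S'\le K).
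\end{equation}
It remains to show that the last probability is $\gtrsim1$ for some $K$ depending only on $\epsilon$.

\emph{Step 2: Separating the unlikely agreements.} Given $(U,V^{i-1},\xi^{i-1})$, and writing $r=r_i$,
\begin{equation}\label{eq:three}
\Delta_i=\begin{cases}
(1-\kappa)\ln(2r),&V_i=U_i,\ \xi_i=1\quad(\text{probability }2pr),\\
\ln\frac{1-2pr}\epsilon-\kappa\ln(2r),&V_i=U_i,\ \xi_i=0\quad(\text{probability }(1-2p)r),\\
\ln\frac{1-2pr}{(1-r)^\kappa},&V_i\ne U_i\quad(\text{probability }1-r).
\end{cases}
\end{equation}
The third value is at most $0$ for $r\le1/2$, since $(1-r)^\kappa$ is concave and equals $1-2pr$ at $r=0$ and $r=1/2$. The average of the first two values over $\xi_i$ is
\begin{equation}\label{eq:avg}
(2p-\kappa)\ln(2r)+(1-2p)\ln\frac{1-2pr}\epsilon .
\end{equation}
By (\ref{eq:kappa}) this tends to $-\infty$ as $r\to0$. Fix $r_0\in(0,1/2)$ such that it is negative on $(0,r_0]$.

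Call $i$ \emph{rare} if $r_i\le r_0$ and $U_i=V_i$. Let $\hat\Delta_i$ equal (\ref{eq:avg}) for rare $i$ and $\Delta_i$ otherwise, and let $\hat S:=\sum_i\hat\Delta_i$. Then
\begin{equation}\label{eq:split}
S=\hat S-H,\qquad H:=\sum_{i\text{ rare}}c_i(\xi_i-2p),\qquad c_i:=\ln\frac{1-2pr_i}{2\epsilon r_i}>0 .
\end{equation}
The set of rare indices and the coefficients $c_i$ depend only on $(U,V)$.

\emph{Step 3: A supermartingale.} We find $\tau>0$, depending only on $\epsilon$, such that
\begin{equation}\label{eq:super}
\E\bigl[e^{\tau\hat\Delta_i}\mid U,V^{i-1},\xi^{i-1}\bigr]\le1 .
\end{equation}
If $r\le r_0$, then $\hat\Delta_i\le0$ and any $\tau>0$ will do. If $r>r_0$, then $\hat\Delta_i=\Delta_i$ has conditional mean $-\Psi(r)$, where
\[
\Psi(r):=\kappa\,d(r\|\tfrac12)-d(2pr\|p)
\]
and $d$ is the binary divergence in nats. We have $\Psi(0)=\Psi(1/2)=\Psi'(1/2)=0$ and
\[
\Psi''(r)=\frac{\kappa-2p+2p(1-\kappa)r}{r(1-r)(1-2pr)} .
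\]
By (\ref{eq:kappa}) the numerator is increasing, negative at $0$, and positive at $1/2$, where it equals $\kappa\epsilon-p$. Let $r_*\in(0,1/2)$ be its root. Strict convexity gives $\Psi>0$ on $[r_*,1]\setminus\{1/2\}$. Concavity then gives $\Psi>0$ on $(0,r_*]$. Since $\Psi''(1/2)>0$, we conclude that $\Psi(r)\gtrsim(r-1/2)^2$ on $[r_0,1]$.

On the same interval, the conditional mean of $\Delta_i^2e^{|\Delta_i|}$ is $\lesssim(r-1/2)^2$. Indeed, all three values in (\ref{eq:three}) are smooth near $1/2$ and vanish there. Only the third is unbounded, as $r\to1$, and its contribution is then $O((1-r)^{1-\kappa}\ln^2(1-r))$, which is bounded. Since $e^{\tau z}\le1+\tau z+\tau^2z^2e^{|z|}$ for $0<\tau\le1$, inequality (\ref{eq:super}) holds for small $\tau$.

Iterating (\ref{eq:super}) gives $\E e^{\tau\hat S}\le1$. Thus $\Pr(\hat S>K)\le e^{-\tau K}$, and likewise for $\hat S'$.

\emph{Step 4: Positive correlation.} Condition on $(U,V)$. Then $H$ is a sum of independent centered terms, and
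\[
\E H^4\le C(\E H^2)^2,\qquad C:=3+\frac1{2p(1-2p)} .
\]
H\"older's inequality gives $(\E|H|)^2\ge\E H^2/C$. Since $\E|H|=2\E\max\{H,0\}$, the Cauchy--Schwarz inequality gives $(\E|H|)^2\le4\,\E H^2\Pr(H\ge0)$. So $\Pr(H\ge0)\ge q:=1/(4C)$, which is also true if $H\equiv0$. The same bound holds for $H'$.

Both $H$ and $H'$ are non-decreasing in the independent bits $\xi_i$. By Harris's inequality \cite{Harris}, increasing events of independent bits are non-negatively correlated. Hence $\Pr(H\ge0,\,H'\ge0)\ge q^2$. Removing the conditioning and using (\ref{eq:split}) and Step 3, we obtain
\[
\Pr(S\le K,\ S'\le K)\ge q^2-2e^{-\tau K}.
\]
Taking $K=\tau^{-1}\ln(4/q^2)$ in (\ref{eq:com}) finishes the proof.
\end{IEEEproof}

\subsection{A Gaussian Bound for $\epsilon<1/2$ and for the BSC}

Here we need a comparison with Gaussian space that loses only a constant factor. The following auxiliary lemma, for which we claim no priority, is a discrete variant of Borell's noise stability inequality \cite{Borell85}. Its proof uses the functional of Mossel and Neeman \cite{MN} and the induction of De, Mossel and Neeman \cite{DMN}. We include it because the additive error in \cite{DMN} is too large for small sets.

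\begin{lem}\label{lem:gauss}
For every $\varrho\in(0,1)$ there is $c\in(0,\Phi(-1)]$ with the following property. Let $Y^n$ be the output of the BSC with correlation $\varrho$, and let $Z,Z'$ be jointly standard normal with correlation $\varrho$. For all $n$, if $c\,\mu(A)\ge\Phi(-t)$ and $\mu(B)\ge\Phi(-t')$, then
\[
\Pr(X^n\in A,\ Y^n\in B)\ge\Pr(Z\le-t,\ Z'\ge t').
\]
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app}.
\end{IEEEproof}

\begin{thm}\label{thm:ball}
For the BEC with $0<\epsilon<1/2$ and for the BSC with $0<\delta<1/2$, all $n$, and all sets with $\mu(A),\mu(B)\ge u>0$, we have $\ov(A,B)\gtrsim u\,\psi(u)$.
\end{thm}
\begin{IEEEproof}
Take $\varrho=1-2\epsilon$ for the BEC and $\varrho=1-2\delta$ for the BSC. Define $t\ge1$ by $\Phi(-t)=cu$.

For the BEC, (\ref{eq:reflect}) and Lemma \ref{lem:gauss} give $\ov(A,B)\ge\Pr(Z\le-t,\,Z'\ge t)$. The joint density at the corner $(-t,t)$ is a constant times $e^{-t^2/(1-\varrho)}=e^{-(1+b)t^2/2}$.

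For the BSC, there is a set $F$ such that
\[
\ov(A,B)=\Pr(X^n\in A,\,Y^n\in F)+\Pr(X^n\in B,\,Y^n\notin F).
\]
Either $F$ or its complement has measure at least $1/2$. So Lemma \ref{lem:gauss} gives $\ov(A,B)\ge\Pr(Z\le-t,\,Z'\ge0)$. The density at the corner $(-t,0)$ is again a constant times $e^{-(1+b)t^2/2}$.

In both cases the density changes by a bounded factor on the square of side $1/t$ at the corner of the quadrant. By (\ref{eq:mills}),
\[
\ov(A,B)\gtrsim t^{-2}e^{-(1+b)t^2/2}\asymp t^{b-1}u^{1+b}\asymp u\,\psi(u).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The lower bounds in claims 1 and 3 follow from Proposition \ref{prop:red} with Theorems \ref{thm:ball} and \ref{thm:subcube}. The upper bounds are Theorems \ref{thm:maj} and \ref{thm:gd}. Claim 2 follows from Theorem \ref{thm:half} and the case $b=1$ of Theorem \ref{thm:maj}.
\end{IEEEproof}

\section{The Greedy Dictator Conjecture}\label{sec:conj}

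We can now identify the erasure probabilities at which \cite[Conjecture 16]{WS} holds for all moments.

\begin{thm}
For the BEC, Greedy Dictator attains $\gamma_s$
\begin{enumerate}
\item for every $s>0$, if $\epsilon=1/2$;
\item for no $s$ beyond some $s_0(\epsilon)$, if $0<\epsilon<1/2$, where it loses a factor $s^{b-\kappa-o(1)}$ as $s\to\infty$;
\item for no $s>0$, if $1/2<\epsilon<1$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Claim 1 is part of Theorem \ref{thm:main}. Claim 2 follows from Theorems \ref{thm:main} and \ref{thm:gd}, because $b>\kappa$.

For claim 3, extend the input and output to infinite sequences $X,Y$, and let $\ell(x):=\sum_{i\ge1}\epsilon^{i-1}x_i$. The distribution function $F$ of $\ell(X)$ is continuous, as for any convergent random sign series with infinitely many nonzero terms. Since $\epsilon>1/2$, every point of the interval $[-1/(1-\epsilon),1/(1-\epsilon)]$ is a value of $\ell$ at some sign sequence, so $F$ is strictly increasing there.

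By (\ref{eq:post}), the optimal list for Greedy Dictator on message $m$ is in decreasing order of $m\sum_{i\le n}\epsilon^{i-1}x_i$. The normalized position of $X^n$ in this list tends to $F(-m\ell(X))$. Write $\ell(X)=\ell(Y)+\zeta$, where $\zeta$ is symmetric given $Y$. With these lists, the limiting cost of sending $m$ after observing $Y$ is
\[
\E\bigl[F(\zeta-m\ell(Y))^s\mid Y\bigr].
\]
Both $\zeta+\ell(Y)$ and $\zeta-\ell(Y)$ lie in the interval above. So when $\ell(Y)<0$, the message $-1$ is strictly better than $1$.

As $\epsilon/(1-\epsilon)>1$, there is a $j$ with $\sum_{i=2}^j\epsilon^{i-1}>1+\sum_{i>j}\epsilon^{i-1}$. The event $\{Y_1=1,\ Y_2=\dots=Y_j=-1\}$ has positive probability and forces $\ell(Y)<0$, yet Greedy Dictator sends $1$ on it. Send $-1$ on this event instead, and keep the lists. By bounded convergence, this strictly lowers $\lim_n\E R^s$.
\end{IEEEproof}

The theorem does not decide the case of a fixed small $s$ with $\epsilon<1/2$.

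\section{General Binary Input Channels and Many Bits}\label{sec:general}

Now let $P_{Y|X}$ be any channel with uniform binary input and finitely many outputs. We assume that there are at least two outputs, all of positive probability. We do not determine the exponent in $s$ at this generality, but the decay is always polynomial.

\begin{cor}
If $\epsilon_0:=\sum_y\min_xP_{Y|X}(y|x)$ lies in $(0,1)$, then there are $a,a'>0$ such that $s^{-a}\lesssim\gamma_s\lesssim s^{-a'}$ for $s\ge2$.
\end{cor}
\begin{IEEEproof}
Bob can simulate the channel from a BEC with parameter $\epsilon_0$. After an erasure he samples from the normalized common part $\min_xP_{Y|X}(\cdot|x)$, and otherwise from the normalized remainder. In the other direction, take a function $g$ with $|g|\le1$, $\E g(Y_1)=0$ and $0<\E X_1g(Y_1)<1$. A random sign with mean $g(Y_1)$ is the output of a BSC with $0<\delta<1/2$. Apply Theorem \ref{thm:main} to these two channels.
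\end{IEEEproof}

Let $\gamma_s^{(k)}$ be the efficiency when Bob has $M=2^k$ messages. With divergences in nats, define
\[
E_s(Q_Y):=\min_{Q_{X|Y}}\bigl[sD(Q_X\|P_X)+D(Q_{X|Y}\|P_{X|Y}\mid Q_Y)\bigr],\qquad
\theta_s:=\sup_{Q_Y\ne P_Y}\frac{E_s(Q_Y)}{D(Q_Y\|P_Y)},
\]
where $Q_X$ is the marginal of $Q_YQ_{X|Y}$. Fixing $Q_{X|Y}=P_{X|Y}$ instead of minimizing gives the exponent $s\eta$ of \cite[Remark 12]{WS}, so $\theta_s\le s\eta$. Expressions of this kind describe reverse hypercontractivity \cite{Kamath,BN}, and the tensorization argument below is standard in that setting. The scheme is a form of pulse-position signaling.

\begin{thm}\label{thm:k}
For every such channel and every fixed $s>0$,
\[
\lim_{k\to\infty}-\frac1k\log_2\gamma_s^{(k)}=\theta_s .
\]
For the BSC with $0<\delta<1/2$, $\ \theta_s=s\rho^2/\bigl(1+s(1-\rho^2)\bigr)$.
\end{thm}
\begin{IEEEproof}
\emph{Achievability.} Fix $Q_Y\ne P_Y$ and $a>D(Q_Y\|P_Y)$. Let $L:=\lfloor(\ln M)/a\rfloor$, and choose types $Q^{(L)}\to Q_Y$ of length $L$. Bob inspects $M$ disjoint blocks of length $L$ and names one whose output has type $Q^{(L)}$. By the standard estimates for types \cite[Ch. 11]{CT}, the probability that there is none is at most $\exp(-M^{a'})$, for some $a'>0$ and all large $M$. In that case he names any block.

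Alice guesses in decreasing order of $D(Q_X\|P_X)$, where $Q_X$ is the type of her candidate on the named block. Then $R\le(L+1)e^{-LD(Q_X\|P_X)}$ for the true type $Q_X$. Given $Y^n$, a named block of output type $Q^{(L)}$ has conditional type $Q_{X|Y}$ with probability at most $e^{-LD(Q_{X|Y}\|P_{X|Y}\mid Q^{(L)})}$. Summing over conditional types,
\[
\E R^s\le(L+1)^{O(1)}e^{-LE_s(Q^{(L)})}+\exp(-M^{a'}).
\]
The function $E_s$ is continuous, being the minimum of a jointly continuous function over the compact set of kernels $Q_{X|Y}\ll P_{X|Y}$. So the lower limit of the exponent is at least $E_s(Q_Y)/a$, and hence at least $\theta_s$.

\emph{Converse.} For every set $B$ of outputs with probability $v>0$, and every positive function $g$ on the cube,
\begin{equation}\label{eq:rhc}
\E\bigl[g(X^n)^s\,\I\{Y^n\in B\}\bigr]\ge v^{1+\theta_s}\bigl(\E[1/g(X^n)]\bigr)^{-s}.
\end{equation}
This is proved in Appendix \ref{app}. For each message, let $B$ be its preimage, and let $g(x)$ be the larger of $1/(2M)$ and the normalized position of $x$ in its list. Then $\E[1/g(X^n)]\le1+\ln(2M)$. Summing over messages and using the convexity of $v^{1+\theta_s}$,
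\[
\E R^s+(2M)^{-s}\ge M^{-\theta_s}(1+\ln(2M))^{-s}.
\]
The first $\lfloor N/(2M)\rfloor$ entries of the $M$ lists together cover at most half of the cube, so $(2M)^{-s}\le2\,\E R^s$. Thus $\E R^s\ge\frac13M^{-\theta_s}(1+\ln(2M))^{-s}$ for every scheme and every $n$.

The BSC value is computed in Appendix \ref{app}.
\end{IEEEproof}

For example, at $s=1$ and $\delta=0.1$ the exponent is $\theta_1\approx0.47$. The bound of \cite{WS} allows $0.64$, while sending $k$ coordinates achieves about $0.32$ by Arikan's formula \cite{arikan}.

\appendices
\section{Proofs}\label{app}

\begin{IEEEproof}[Proof of Lemma \ref{lem:gauss}]
Let $J(u,v):=\Pr(\Phi(Z)\le u,\ \Phi(Z')\le v)$. We show that if $c$ is small enough, then all functions $g,h$ on the cube with $0\le g\le c$ and $0\le h\le1$ satisfy
\begin{equation}\label{eq:J}
\E J(g(X^n),h(Y^n))\le J(\E g,\E h).
\end{equation}
For $g=c\I_A$ and $h=1-\I_B$, this reads $c\Pr(X^n\in A,\,Y^n\notin B)\le J(c\mu(A),1-\mu(B))$. Subtracting both sides from $c\mu(A)$ gives
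\[
c\Pr(X^n\in A,\,Y^n\in B)\ge\Pr\bigl(\Phi(Z)\le c\mu(A),\ \Phi(Z')>1-\mu(B)\bigr),
\]
which implies the lemma. Averaging over one coordinate preserves the ranges of $g$ and $h$. So by induction it suffices to prove (\ref{eq:J}) for $n=1$. By continuity we may assume that $g>0$ and $0<h<1$.

\emph{Reduction to a maximizer.} Write $g(x)=\bar u+\alpha_1x$ and $h(y)=\bar v+\alpha_2y$. The left side of (\ref{eq:J}) is
\[
F(\alpha_1,\alpha_2)=\sum_{x,y=\pm1}\frac{1+\varrho xy}4\,J(\bar u+\alpha_1x,\ \bar v+\alpha_2y).
\]
It is unchanged when both $\alpha_j$ change sign. For $\alpha_1,\alpha_2\ge0$, the difference $F(\alpha_1,\alpha_2)-F(\alpha_1,-\alpha_2)$ is $\varrho/2$ times the probability of a rectangle. We may therefore take $\alpha_1,\alpha_2\ge0$, and then replace this point by a maximizer of $F$ on $[0,\alpha_1]\times[0,\alpha_2]$.

With $\sigma:=\sqrt{1-\varrho^2}$ we have $\partial_uJ=\Phi\bigl((\Phi^{-1}(v)-\varrho\Phi^{-1}(u))/\sigma\bigr)$, and symmetrically for $\partial_vJ$. So $J$ is concave in each variable, and Jensen's inequality gives (\ref{eq:J}) if a coordinate of the maximizer vanishes. Otherwise both partial derivatives of $F$ are non-negative at the maximizer. We show that this is impossible for small $c$.

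Write $\Phi^{-1}(g(x))=\sigma(z_1+a_1x)$ and $\Phi^{-1}(h(y))=\sigma(z_2+a_2y)$, with $a_1,a_2>0$. For $\{j,l\}=\{1,2\}$ put
\[
t_j:=z_j-\varrho z_l,\qquad w_j:=a_j-\varrho a_l,\qquad w_j':=a_j+\varrho a_l,\qquad m_j(w):=\Phi(t_j+w)-\Phi(t_j-w).
\]
The conditions on the two derivatives are
\begin{equation}\label{eq:kkt}
m_j(w_j')\le\Lambda\,m_j(w_j),\quad j=1,2,\qquad\text{where }\Lambda:=\frac{1+\varrho}{1-\varrho}.
\end{equation}
In particular $w_1,w_2>0$. Moreover,
\[
(t_1+w_1)+\varrho(t_2+w_2)=\sigma^2(z_1+a_1)\le\sigma\Phi^{-1}(c).
\]
So for some $j$, the number $d:=-(t_j+w_j)$ is at least $-\sigma\Phi^{-1}(c)/(1+\varrho)$, which tends to infinity as $c\to0$. From now on we use only (\ref{eq:kkt}), which is symmetric, so we may assume $j=1$. Constants below depend only on $\varrho$.

\emph{The increments are small.} The interval $[t_1-w_1,t_1+w_1]$ lies to the left of $-d$. Shift it to the right by $\tau:=\min\{2\varrho a_2,1\}$. It stays inside $[t_1-w_1',t_1+w_1']$, and its Gaussian measure grows by a factor of at least $e^{\tau(d-1/2)}$. By (\ref{eq:kkt}), $\tau(d-1/2)\le\ln\Lambda$. For large $d$ this gives $a_2=O(1/d)$. Then $w_2>0$ gives $a_1=O(1/d)$. Since $|t_1|=d+w_1$, we also get $|t_1|w_1=O(1)$.

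\emph{The contradiction.} We have
\[
m_j(w)=2\varphi(t_j)\,w\int_0^1\cosh(t_jwr)\,e^{-w^2r^2/2}\,dr .
\]
Let $\omega:=2\varrho a_1a_2>0$, so that $(w_j')^2-w_j^2=2\omega$ for both $j$. Replacing $w_j$ by $w_j'$ multiplies the exponential in the integrand by at least $e^{-\omega}$. By the power series of $\cosh$, it increases the hyperbolic cosine by at least $\omega t_j^2r^2$. As $w_1$ and $|t_1|w_1$ are bounded and $|t_1|\ge d$, there is $c_1>0$ such that
\[
\frac{m_1(w_1')}{m_1(w_1)}\ge\frac{w_1'}{w_1}\,e^{-\omega}(1+c_1\omega d^2),\qquad
\frac{m_2(w_2')}{m_2(w_2)}\ge\frac{w_2'}{w_2}\,e^{-\omega}.
\]
On the other hand,
\[
\frac{w_1'w_2'}{w_1w_2}=\frac{(1+\varrho^2)a_1a_2+\varrho(a_1^2+a_2^2)}{(1+\varrho^2)a_1a_2-\varrho(a_1^2+a_2^2)}\ge\Lambda^2 .
\]
Multiplying the two inequalities in (\ref{eq:kkt}) now gives $1+c_1\omega d^2\le e^{2\omega}$. For large $d$ we have $\omega\le1/2$, so $e^{2\omega}\le1+4\omega$. Hence $c_1d^2\le4$, which is false when $c$ is small enough.
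\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eq:rhc})]
Let $Q_{Y^n}$ be the law of $Y^n$ conditioned on $B$. Given $Y^n$, draw the $X_i$ independently, generating $X_i$ from $Y_i$ by a kernel that attains $E_s(Q_{Y_i|Y^{i-1}})$. Call the joint law $Q$, and put
\[
D_1:=D(Q_{X^n}\|P_{X^n}),\qquad D_2:=D(Q_{X^n|Y^n}\|P_{X^n|Y^n}\mid Q_{Y^n}).
\]
Under $Q$, the variables $X^{i-1}$ and $X_i$ are independent given $Y^{i-1}$. By the chain rule and convexity, $D_1\le\sum_i\E_QD(Q_{X_i|Y^{i-1}}\|P_X)$. The divergence $D_2$ splits exactly over the coordinates. Therefore
\[
sD_1+D_2\le\sum_i\E_QE_s(Q_{Y_i|Y^{i-1}})\le\theta_s\sum_i\E_QD(Q_{Y_i|Y^{i-1}}\|P_Y)=\theta_s\ln(1/v).
\]
The variational inequality $\E_Q\phi\le D(Q\|P)+\ln\E_Pe^\phi$, used twice, gives
\[
\ln\E[g(X^n)^s\mid Y^n\in B]\ge s\,\E_Q\ln g(X^n)-D_2\ge-sD_1-D_2-s\ln\E[1/g(X^n)].
\]
Combining the last two displays proves (\ref{eq:rhc}).
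\end{IEEEproof}

\begin{IEEEproof}[Proof of the BSC formula in Theorem \ref{thm:k}]
Let $\theta:=s\rho^2/(1+s(1-\rho^2))$. Reverse hypercontractivity \cite{Borell82}, in the form of \cite[Corollary 3.3]{MORSS}, states that
\[
\E[g_1(X^n)g_2(Y^n)]\ge\|g_1\|_{q_1}\|g_2\|_{q_2}
\]
for non-negative $g_1,g_2$, whenever $q_1,q_2<1$ and $(1-q_1)(1-q_2)\ge\rho^2$. The choice $q_1=-1/s$, $q_2=1/(1+\theta)$ gives (\ref{eq:rhc}) with $\theta$ in place of $\theta_s$. The converse argument then bounds the limit in Theorem \ref{thm:k} by $\theta$, so $\theta_s\le\theta$.

For the other direction, let $Q_Y$ have mean $a\to0$, so that $D(Q_Y\|P_Y)\sim a^2/2$. For any kernel $Q_{X|Y}$, let $z$ be the mean of $Q_X$. For small $\tau$, the variational inequality gives, uniformly in the kernel,
\begin{align*}
D(Q_X\|P_X)&\ge\tau z-\tau^2/2,\\
D(Q_{X|Y}\|P_{X|Y}\mid Q_Y)&\ge-s\tau z+s\tau\rho a-s^2\tau^2(1-\rho^2)/2-O(|\tau|^3).
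\end{align*}
Add $s$ times the first inequality to the second, and take $\tau=\rho a/(1+s(1-\rho^2))$. This yields $E_s(Q_Y)\ge\theta a^2/2-O(|a|^3)$, so $\theta_s\ge\theta$.
\end{IEEEproof}

\end{document}
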